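# A Complexity Dichotomy for Minimum IIS Arc Covers on Minor-Closed Graph Classes, with a Generalization to Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum IIS arc cover of an infeasible flow network is a smallest set of flow bounds whose removal restores feasibility. We determine the complexity of this problem, for binary encoded data, on every minor-closed class of graphs. It is polynomially solvable if the graphs in the class have polynomially many bonds, and NP-hard otherwise. The second case occurs exactly if the class contains all graphs $K_{2,t}$ or all crossed ladders. In particular, bounded treewidth does not suffice unless P = NP, contrary to an earlier claim.

The dichotomy extends to systems $\ell\le Dy\le u$, with the circuits of the row matroid in place of bonds and with one further hard family. We prove this for minor-closed classes of rational matroids that have bounded branch-width, or exclude a uniform matroid of rank two and its dual, or arise from generalized networks or from two variables per row. This includes all minor-closed classes of totally unimodular systems. The main step is a structure theorem: a representable matroid of bounded branch-width has polynomially many circuits unless it has, as a minor, a long chain of 2-sums of one of three small matroids.

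## 1 Introduction

A standard way to repair an infeasible linear program is to drop as few constraints as possible. The dropped constraints must meet every irreducible infeasible subsystem (IIS), so the task is known as the minimum IIS cover problem (MinIISC). It is NP-hard, and one would like to know which constraint structures make it tractable.

Joormann and Pfetsch [13] took up this question for flow systems

$$x(\delta^+(v))-x(\delta^-(v))=b(v)\quad\forall\,v\in V,\qquad \ell\le x\le u, \tag{1}$$

on a connected directed graph with $n$ nodes and $b(V)=0$. Their central problem, *minimum IIS arc cover* (MIAC), allows only flow bounds to be dropped. It is a special case of MinIISC for two-sided systems

$$\ell_e\le d_e^\top y\le u_e\qquad\forall\,e\in E. \tag{2}$$

Throughout, the data are rational and encoded in binary, $\ell\le u$, and bounds may be infinite. The *row matroid* of (2) is the matroid of the vectors $d_e$. For flows, its circuits are the *bonds* of the underlying graph, i.e., its minimal nonempty cuts.

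The aim of this article is to locate the exact boundary between easy and hard classes. Call a minor-closed class of matroids representable over $\mathbb Q$ *admissible* if it satisfies one of the following conditions.

- **(A1)** It has bounded branch-width.
- **(A2)** It omits $U_{2,q+2}$ and $U_{q,q+2}$ for some $q$.
- **(A3)** Each member, or its dual, is represented by rational vectors with at most two nonzero entries.

Condition (A2) covers flows, totally unimodular matrices, and integer matrices with bounded subdeterminants, whose matroids are all representable over a fixed finite field. Condition (A3) covers generalized networks and systems with two variables per row.

Our main result is that **MinIISC on an admissible class is polynomially solvable if the class has polynomially many circuits, and NP-hard otherwise** (Theorem 17). Three explicit families account for all hard cases. For MIAC this classifies every minor-closed graph class, and two of the families remain (Theorem 18).

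We prove hardness for the three families in Sect. 2. In Sect. 3 we show that, under bounded branch-width, excluding them leaves only polynomially many circuits. In Sect. 4 we turn this bound into an algorithm and derive the dichotomy.

### 1.1 Literature Overview

Chinneck's book [6] surveys infeasibility analysis. NP-hardness of MinIISC was shown by Chakravarti [5] and, for difference constraints, by Sankaran [19]. Amaldi and Kann [1] studied its approximability, and Bérczi et al. [4] its parameterized complexity. The IISs of (1) were characterized by Joormann, Orlin, and Pfetsch [12].

In [13], MIAC is solved on cactus graphs and on graphs with boundedly many interlocking cycles. That article suggests that a polynomial number of source–sink paths separates easy from hard instances. It also states that MIAC is fixed-parameter tractable in the treewidth. Both assertions need to be corrected; see Remark 6. Hardness on bounded treewidth was already known for the related simultaneous source location problem [2].

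On the structural side, Ding [7] described the graphs without a large $K_{2,t}$ minor. Gurjar and Vishnoi [10] bounded the number of near-minimum circuits in regular matroids. Gollin et al. [9] found the obstructions to bounded branch-depth under bounded branch-width and then applied the grid theorem of [8]. We use the same two stages. Our strips are a version of the trellises of coding theory (see Kashyap [14]), and our exchange digraphs are those of matroid intersection. We are not aware of an earlier classification of minor-closed classes by the complexity of MinIISC or by the total number of circuits.

### 1.2 Preparatory Notions

Each bound may carry a nonnegative cost, which is 1 unless stated otherwise. MinIISC then asks for a point $y$ that minimizes the cost of the violated bounds.

The solutions of the equations in (1) are the vectors $x^0+Dy$, where the columns of $D$ are the fundamental cycles of a spanning tree. This writes MIAC in the form (2), with a totally unimodular matrix whose row matroid is the bond matroid of the graph.

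We follow Oxley [17] for matroid terminology. Let $M$ be represented by vectors $d_e$, $e\in E$, over a field $\mathbb F$. Its *dependency space* is $\{z\in\mathbb F^E\mid\sum_e z_ed_e=0\}$, and its circuits are the minimal nonempty supports in this space. Every subspace of $\mathbb F^E$ is a dependency space. The basic operations take the following form.

- Deleting $e$ imposes $z_e=0$ and drops the coordinate.
- Contracting $e$ drops the coordinate without a condition.
- The 2-sum along a common element, which is neither a loop nor a coloop, combines dependencies that agree on that element and drops its coordinate.

For $S\subseteq E$, let $\langle S\rangle$ be the span of its vectors, and put

$$W_S:=\langle S\rangle\cap\langle E\setminus S\rangle,\qquad\lambda(S):=\dim W_S .$$

A *branch-decomposition* is a rooted binary tree with leaf set $E$. We identify each tree node with the set $S$ of leaves below it. The width of the decomposition is the maximum of $\lambda(S)+1$, and the *branch-width* of $M$ is the least possible width. It is invariant under duality.

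**Theorem 1** (Tutte's linking theorem, see [17, Sect. 8.5]). *For disjoint $A,B\subseteq E$ there is an independent set $P\subseteq E\setminus(A\cup B)$ with*

$$r(A\cup P)+r(B\cup P)-r(A\cup B\cup P)-|P|=\min\{\lambda(S)\mid A\subseteq S\subseteq E\setminus B\}.$$

**Theorem 2** (Geelen, Gerards, and Whittle [8]). *For all $\theta$ and $q$, a matroid of sufficiently large branch-width has $U_{2,q+2}$, $U_{q,q+2}$, or the cycle matroid of the $\theta\times\theta$ grid as a minor.*

We can now define the three families.

**Definition 3.** A *bead* is one of the following matroids with two distinguished elements, called *ports*:

1. a triangle with one edge doubled, the two single edges being the ports;
2. $M(K_4)$, with two nonadjacent edges as ports;
3. $U_{2,4}$, with any two elements as ports.

Take $t$ beads of type $i$, join consecutive ones by 2-sums along their ports, and contract the two outer ports. The result is the *chain* $N^i_t$ of length $t$.

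The *crossed ladder* $L_t$ has nodes $v_h,v'_h$ for $0\le h\le t$. For each $h\in[t]$, it has all four edges between $\{v_{h-1},v'_{h-1}\}$ and $\{v_h,v'_h\}$.

**Lemma 4.** *Let $t\ge3$.*

a. *$N^i_t$ is a minor of $N^i_{t+1}$. It has at most $4t$ elements and at least $2^t$ circuits.*

b. *$N^1_t$ is the cycle matroid of a $t$-cycle with doubled edges, and the bond matroid of $K_{2,t}$. $N^2_t$ is the bond matroid of $L_t$.*

c. *$N^3_t$ is represented by the linear forms $y_h\pm y_{h-1}$, $h\in[t]$, with $y_0$ and $y_t$ set to zero.*

*Proof.* Every bead has two circuits through both ports, and choosing one in each bead gives a circuit of the chain. A bead can be removed from a chain by contracting the non-port elements of such a circuit and deleting its other non-port elements. This proves a.

The cycle matroid of $L_t$ is a 2-sum of $t$ beads of type 2 with the outer ports deleted. Duality commutes with 2-sums and preserves beads of type 2, so its dual is $N^2_t$. The statements on $N^1_t$ and $N^3_t$ follow directly from the definition. ∎

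## 2 Complexity of Minimum IIS Cover on Chains

All reductions start from Partition: given positive integers $\alpha_1,\dots,\alpha_t$, can signs be chosen such that $\sum_h\pm\alpha_h=0$? Let $K:=1+\sum_h\alpha_h$.

**Theorem 5.** *MIAC is NP-hard on the graphs $K_{2,t}$ and on the crossed ladders, even if $\ell=u=0$.*

*Proof.* For $\ell=u=0$, MIAC asks for a solution of the flow equations with smallest support. If the support has at most $n-2$ arcs, it has a component $S$ with $\emptyset\ne S\ne V$ and $b(S)=0$. Conversely, suppose such a set $S$ and its complement are both connected. Then two spanning trees carry a solution with at most $n-2$ arcs.

In $K_{2,t}$, give the $h$-th middle node the supply $2\alpha_h$ and each of the two hubs the supply $-\sum_h\alpha_h$. A set $S$ as above contains exactly one hub, and its middle nodes solve Partition. Conversely, a solution of Partition splits the graph into two balanced stars.

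In $L_t$, let

$$b(v_h)=3^hK+\alpha_h,\qquad b(v'_h)=3^hK-\alpha_h\quad(h\in[t]),\qquad b(v_0)=b(v'_0)=-K\sum_{h=1}^t3^h .$$

With $n_h:=|S\cap\{v_h,v'_h\}|$ we obtain

$$b(S)=K\sum_{h=1}^t3^h(n_h-n_0)+\sum_{h\ge1:\;n_h=1}\pm\alpha_h .$$

The second sum is smaller than $K$ in absolute value, so $b(S)=0$ forces both sums to vanish. For the least $h$ with $n_h\ne n_0$, the difference $n_h-n_0$ would be divisible by 3, which is impossible. Hence all $n_h$ are equal, and they equal 1 since $\emptyset\ne S\ne V$. The signs then solve Partition. Conversely, a solution of Partition selects one node from each pair and splits $L_t$ into two balanced paths. ∎

**Remark 6.** The graphs $K_{2,t}$ have treewidth two and polynomially many paths. So neither property makes MIAC easy, and [13, Theorem 42] fails unless P = NP. Its proof compares weights inside the scope of a universal set quantifier. The theorem of Arnborg et al. [3] that it invokes permits such comparisons only for free set variables.

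Unary encoding does not restore fixed-parameter tractability either, unless FPT = W[1]. Unary bin packing is W[1]-hard in the number $k$ of bins [11], and after adding unit items all bins must be full. Place the item sizes as supplies and the bin capacities as demands on $K_{k,t}$, with $\ell=u=0$. A packing exists if and only if there is a cover of size at most $n-k$. Indeed, such a cover leaves at least $k$ balanced components, each of which contains a bin.

**Proposition 7.** *MinIISC is NP-hard for systems of equations whose row matroid is a minor of a chain of type 3.*

*Proof.* Let $T=2t$ and

$$(\beta_0,\dots,\beta_T):=\bigl(2K,\ \alpha_1,\ 4K,\ \alpha_2,\ \dots,\ 2^tK,\ \alpha_t,\ (2^{t+1}-2)K\bigr).$$

Suppose a nonempty interval of this sequence has a vanishing signed sum. It contains a multiple of $K$, and its multiples of $K$ must cancel among themselves. Distinct powers of two cannot cancel, so the last term occurs, and then all the others occur too. Thus such an interval exists if and only if Partition is solvable, and it is then the whole sequence.

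Consider the $2T+2$ equations

$$y_0=\beta_0,\qquad y_h-y_{h-1}=\beta_h,\quad y_h+y_{h-1}=\beta_h\quad(h\in[T]),\qquad y_T=0 .$$

By Lemma 4c, their row matroid is a restriction of $N^3_{T+2}$. If $\sum_h\varepsilon_h\beta_h=0$ for signs $\varepsilon_h$, then $y_h:=\varepsilon_h\sum_{g\le h}\varepsilon_g\beta_g$ satisfies at least $T+2$ equations.

Conversely, let $y$ satisfy at least $T+2$ equations. Give $h\in[T]$ the score $-1$, $0$, or $1$ if none, one, or both of its equations hold. Give the indices $0$ and $T+1$ the score $1$ if the first or last equation, respectively, holds, and $0$ otherwise. The scores sum to at least 2. Hence there are indices $i<j$ of score 1 with only zeros between them.

It follows that $y_i=\beta_i$, $y_{j-1}=0$, and $y_h=\beta_h\pm y_{h-1}$ for $i<h<j$. So $\beta_i,\dots,\beta_{j-1}$ have a vanishing signed sum. ∎

## 3 Characteristics of Matroids with Many Circuits

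The purpose of this section is to prove the following structure theorem. The field $\mathbb F$ is arbitrary.

**Theorem 8.** *For all $\omega$ and $t$ there is a number $c$ with the following property. Every representable matroid with $m$ elements, branch-width at most $\omega$, and no chain of length $t$ as a minor has at most $(m+1)^c$ circuits.*

From a matroid with many circuits we will extract a long sequence of layers with small interfaces. We then shrink the interfaces to dimension one while keeping two different routes through each layer.

### 3.1 Two Auxiliary Results

The first result combines Ramsey's theorem with the familiar triangular rank argument.

**Lemma 9.** *Let $g_1,g_2,\dots$ be vectors and $\psi_1,\psi_2,\dots$ linear functionals of a $k$-dimensional space, with $\psi_i(g_i)\ne0$. If there are sufficiently many in terms of $k$ and $s$, then there are $s$ indices such that $\psi_i(g_j)\ne0$ for all $i,j$ among them.*

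*Proof.* Color a pair $i<j$ red if $\psi_i(g_j)=0$, otherwise blue if $\psi_j(g_i)=0$, and otherwise green. A red or blue clique of size $k+1$ would give a nonsingular triangular matrix of order $k+1$ and rank at most $k$. Ramsey's theorem therefore yields a green clique of size $s$. ∎

The *exchange digraph* of two matrices $a,a'\in\mathbb F^{P\times Q}$ has node set $P\cup Q$. It has an arc $q\to p$ if $a_{pq}\ne0$ and an arc $p\to q$ if $a'_{pq}\ne0$. A shortest directed cycle has no chords. On its rows and columns, both matrices therefore have exactly one nonzero entry per row and column, and are nonsingular.

**Lemma 10.** *If a representable matroid has two distinct circuits containing two given elements $e$ and $f$, then it has a bead with ports $e,f$ as a minor.*

*Proof.* Pass to a minimal minor with two such circuits. Elements in neither circuit could be deleted, and further common elements could be contracted. An element of one circuit that is not spanned by the other could be contracted as well. So the circuits are $P\cup\{e,f\}$ and $Q\cup\{e,f\}$, where $P$ and $Q$ partition the remaining elements. Both are spanning, whence $|P|=|Q|\ge1$.

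Identify elements with vectors and scale them so that $f=e+\sum_{p\in P}p$. For $q\in Q$ write

$$q=\gamma_qe+\sum_pa_{pq}\,p=\gamma_qf+\sum_pa'_{pq}\,p,\qquad a'_{pq}=a_{pq}-\gamma_q .$$

Since $Q\cup\{e\}$ and $Q\cup\{f\}$ are bases, $a$ and $a'$ are nonsingular. Every node of their exchange digraph thus has an outgoing arc. Take a shortest cycle, with node set $P'\cup Q'$.

The set $(P\setminus P')\cup Q'$ forms a basis with $e$ and also with $f$. Together with both, it contains a circuit through $e$ and $f$ that avoids $P'$. Minimality gives $Q'=Q$, so the digraph is a single cycle.

If $|P|=1$, we may scale $q$ to $p+\gamma e$ with $\gamma\ne1$. This is a bead of type 1 if $\gamma=0$, and of type 3 otherwise.

If $|P|\ge2$, column $q$ has its single nonzero entry in different rows of $a$ and $a'$. The two columns differ by a constant vector, so there is no third row. After scaling, the elements are

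$$e,\quad p_1,\quad p_2,\quad e+p_1,\quad e+p_2,\quad f=e+p_1+p_2,$$

which is a bead of type 2. ∎

### 3.2 Strips

**Definition 11.** A *strip* of order $k$ consists of

- disjoint finite sets $E_1,\dots,E_s$, the *layers*;
- $k$-dimensional spaces $W_0,\dots,W_s$ of *states*;
- subspaces $Z_i\subseteq W_{i-1}\times\mathbb F^{E_i}\times W_i$ of *transitions*;
- sets $P_i\subseteq E_i$, the *linkings*.

The transitions $(w,z,w')\in Z_i$ with $\operatorname{supp}z\subseteq P_i$ must project bijectively onto $W_{i-1}$ and onto $W_i$. Moreover, every element of $P_i$ must lie in the support of one of them.

The last requirement can always be met by shrinking $P_i$.

A *trajectory* is a sequence $(w_0,z_1,w_1,\dots,z_s,w_s)$ of consecutive transitions. The vectors $z=(z_1,\dots,z_s)$ of all trajectories form the dependency space of the *matroid of the strip*. A trajectory

- is *closed* if $w_0=w_s=0$;
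- is *taut* if no closed trajectory has a nonzero vector supported within $\operatorname{supp}z$;
- *leaves* layer $i$ if $\operatorname{supp}z_i\not\subseteq P_i$.

The linkings identify all state spaces with a single space $W$. The transitions supported on $P_i$ are then given by $w'=w$ and $z_p=\phi_p(w)$, for nonzero functionals $\phi_p$.

Consecutive layers can be *merged* by composing their transitions and uniting their linkings. A layer can be *skipped* by contracting its linking and deleting its other elements, so that it acts as the identity. Skipping yields a minor. If we skip all layers outside a consecutive run, a taut trajectory restricts to a taut one, since closed trajectories of the run extend by zero.

A layer is in *normal form* if, with $Q_i:=E_i\setminus P_i$, its transitions are obtained by choosing $w$ and $(z_q)_{q\in Q_i}$ freely and setting

$$w'=w+\sum_{q\in Q_i}z_qv_q,\qquad z_p=\phi_p(w)+\sum_{q\in Q_i}a_{pq}z_q=\phi_p(w')+\sum_{q\in Q_i}a'_{pq}z_q. \tag{3}$$

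Here $v_q\in W$ and $a'_{pq}=a_{pq}-\phi_p(v_q)$. We call the elements of $Q_i$ *inputs*, those of $P_i$ *outputs*, and $v_q$ the *jump* of $q$. The layer is *cyclic* if the exchange digraph of $a,a'$ has a directed cycle.

**Lemma 12.** *Let a strip of order $k$ have sufficiently many cyclic layers in normal form, in terms of $k$ and $t$. Then its matroid has a chain of length $t$ as a minor.*

*Proof.* Skip all other layers. Restrict each remaining layer to a shortest cycle by deleting the other inputs and contracting the other outputs. Now every layer has an output, and its matrices $a,a'$ are nonsingular.

*Step 1: Equal spans.* We divide the layers into a prescribed number $N$ of consecutive *blocks*, such that the jumps of every block span the same space $J$ and the functionals of every block span the same space $\Phi$.

To do so, start with $N^{2k+1}$ layers and split them into $N$ equal blocks. If some block spans less than the whole, pass to that block and repeat. Each repetition decreases $\dim J+\dim\Phi\le2k$, so the process stops in time.

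The common kernel of $\Phi$ affects no output. Factoring it out of $W$ changes neither the matroid nor $a,a'$. We may thus assume $\Phi=W^*\ne0$.

*Step 2: An invariant space.* If $J\ne0$, delete the first block and contract the second. The first operation forces the state to be zero, and the second lets it become any vector of $U:=J$.

If $J=0$, delete the inputs of the first block together with $\dim W-1$ of its outputs with independent functionals. Contract its other outputs and skip the second block. The possible states then form a line $U$.

In both cases all later states lie in $U\ne0$.

*Step 3: Interfaces of dimension one.* Group the remaining blocks into consecutive triples $(F_j,G_j,H_j)$. In $G_j$, choose $\dim U-1$ outputs whose functionals are independent on $U$. Let $g_j$ span their common kernel in $U$. In $F_j$, choose $\dim U-1$ inputs whose jumps form a basis of $U$ together with $g_j$. Let $\psi_j\in U^*$ vanish on these jumps and satisfy $\psi_j(g_j)=1$.

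To *pinch at $j$* means to contract the chosen inputs and delete the chosen outputs, while all other inputs of $F_j\cup G_j$ are deleted and all other outputs contracted. These two blocks then map each state $w\in U$ to $\psi_j(w)g_j$.

*Step 4: Two routes.* Since $a$ is nonsingular, each state $w$ entering a layer determines unique input values for which all its outputs vanish. The resulting map $w\mapsto w'$ is linear and preserves $U$. It is injective by (3), since $a'$ is nonsingular. Let $T_j$ be the composition of these automorphisms of $U$ over all layers of $H_1,\dots,H_{j-1}$.

Apply Lemma 9 in $U\otimes U$ to the vectors $g_j\otimes T_j^{-1}g_j$ and the functionals $\psi_j\otimes\psi_jT_j$. For $N$ large enough, we obtain $3t+1$ indices among which

$$\psi_j(g_i)\ne0\qquad\text{and}\qquad\psi_j(T_jT_i^{-1}g_i)\ne0. \tag{4}$$

Pinch at these indices and skip all other blocks $F_j,G_j$. Also skip the blocks $H_j$ before the first and after the last pinch.

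For consecutive chosen indices $i<j$, consider the trajectories through $H_i,\dots,H_{j-1}$ that start at a state $\xi g_i$, $\xi\in\mathbb F$. If $z$ denotes the vector and $w'$ the final state, the triples $(\xi,z,\psi_j(w'))$ form the dependency space of a matroid. We regard its first and last coordinates as ports. By Step 3, our minor is the 2-sum of these $3t$ matroids with the outer ports contracted.

In each of them, the dependencies that vanish on all inputs form a line. So do those that vanish on all outputs. The supports of these lines are circuits, and by (4) both contain the two ports. They are distinct, because $\Phi=W^*$ implies that the first contains an output.

By Lemma 10, each of the $3t$ matroids reduces to a bead. Keep $t$ beads of the same type and remove the others as in Lemma 4. ∎

We next show that one taut trajectory can take the place of the cyclic layers.

**Lemma 13.** *Let a strip of order $k$ have a taut trajectory that leaves sufficiently many layers, in terms of $k$ and $t$. Then its matroid has a chain of length $t$ as a minor.*

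*Proof.* We use induction on $k$. For $k=0$ every trajectory is closed, so a taut one leaves no layer.

Let $k\ge1$, and let $C$ be the support of the trajectory. Merge layers so that it leaves each of them. Delete all elements that are neither in $C$ nor in a linking. Note that contracting elements of $C$ preserves tautness.

In each layer, choose a maximal set $Q_i\subseteq E_i\setminus P_i$ of coordinates that are linearly independent as functionals on $Z_i$. It is nonempty, since the trajectory leaves the layer. Contract the rest of $E_i\setminus P_i$. A transition that vanishes on $Q_i$ is supported on $P_i$, so $(w,z,w')\mapsto(w,z|_{Q_i})$ is a bijection onto $W\times\mathbb F^{Q_i}$. All layers are now in normal form, and all inputs belong to $C$.

If many layers are cyclic, Lemma 12 applies. Otherwise, restrict the strip to a long run of consecutive acyclic layers. Order each of them topologically. Then $a_{pq}=0$ if $p$ precedes $q$, and $a_{pq}=\phi_p(v_q)$ if $q$ precedes $p$. The run therefore splits into single elements: an input $q$ adds $z_qv_q$ to the current state, and an output $p$ evaluates $\phi_p$ on it.

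Divide the run into consecutive *units* with $k+1$ inputs each. The jumps in a unit are dependent, which gives a nonzero closed trajectory supported in that unit. By tautness it is nonzero on some output. Hence unit $j$ contains an input $q_j$ and a later output $p_j$ with $\phi_{p_j}(v_{q_j})\ne0$.

Lemma 9 gives many units among which $\phi_{p_i}(v_{q_j})\ne0$ for all $i,j$. Retain every second one and renumber, so that an input lies strictly between $q_j$ and $q_{j+1}$. Restrict the run to the part from the first $q_j$ to the last, and contract all $q_j$.

The state at $q_j$ now matters only modulo $v_{q_j}$. Use the spaces $W/\langle v_{q_j}\rangle$ as new state spaces. Let the $j$-th new layer consist of the elements strictly between $q_j$ and $q_{j+1}$, with the images of the old transitions.

The transitions supported on the outputs other than $p_j$ are those coming from a constant state in $\ker\phi_{p_j}$. This kernel is a complement of both $\langle v_{q_j}\rangle$ and $\langle v_{q_{j+1}}\rangle$. So these outputs contain a linking, and we have a strip of order $k-1$ whose matroid is a minor of the original one.

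Our trajectory leaves each new layer, since that layer contains an input. It is still taut, since a closed trajectory of the new strip lifts to a closed trajectory of the old one by assigning suitable values to the elements $q_j\in C$. The induction hypothesis completes the proof. ∎

### 3.3 The Number of Circuits

*Proof of Theorem 8.* Suppose $M$ has more than $(m+1)^c$ circuits, where $c$ is large in terms of $\omega$ and $t$. By the Sauer–Shelah lemma [20], there is a set $X\subseteq E$ with $|X|>c$ such that every subset of $X$ has the form $C\cap X$ for a circuit $C$.

*Nested sets.* Walk down a branch-decomposition of width at most $\omega$, always choosing a child with at least half of the current elements of $X$. Their number drops at least $\log_2|X|$ times. This gives a long sequence $S_0\subset S_1\subset\cdots$ with $\lambda(S_i)\le\omega$ in which each difference $S_i\setminus S_{i-1}$ meets $X$.

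For any prescribed $s$, we can obtain such a sequence $S_0\subset\dots\subset S_s$ and some $k\le\omega$ with

$$\lambda(S_i)=k\ \text{ for all } i,\qquad\lambda(S)\ge k\ \text{ whenever } S_0\subseteq S\subseteq S_s. \tag{5}$$

Indeed, let $k$ be the current upper bound on the values $\lambda(S_i)$. Split the sequence into runs of $s$ steps, separated by single steps. If no run satisfies (5), choose between the ends of each run a set with $\lambda\le k-1$. These sets are nested, and their consecutive differences meet $X$. This can be repeated at most $\omega$ times.

*A strip.* Let $E_i:=S_i\setminus S_{i-1}$, $W_i:=W_{S_i}$, and

$$Z_i:=\Bigl\{(w,z,w')\in W_{i-1}\times\mathbb F^{E_i}\times W_i\;\Bigm|\;w'=w+\sum_{e\in E_i}z_ed_e\Bigr\}.$$

The partial sums of any dependency of $M$ form a trajectory, and every trajectory arises in this way. So the trajectories define the matroid obtained from $M$ by contracting all elements outside the layers. The vectors of closed trajectories are dependencies of $M$ itself.

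To find a linking, apply Theorem 1 to $A=S_{i-1}$ and $B=E\setminus S_i$. By (5), the minimum there is $k$. Let $Y$ be the space of transitions supported on the resulting set $P$. Let $Y^-$ and $Y^+$ be its subspaces with $w=0$ and $w'=0$, respectively. Since $Y$ is the kernel of $(w,z,w')\mapsto w+\sum_ez_ed_e-w'$ on $\langle A\rangle\times\mathbb F^P\times\langle B\rangle$, we have

$$\begin{aligned}\dim Y&=r(A)+|P|+r(B)-r(A\cup B\cup P),\\ \dim Y^-&=|P|+r(B)-r(B\cup P),\\ \dim Y^+&=r(A)+|P|-r(A\cup P).\end{aligned}$$

Thus $\dim Y-\dim Y^--\dim Y^+=k$. Projecting to the two state spaces gives $\dim Y-\dim Y^\pm\le k$. Therefore $Y^-=Y^+=0$ and $\dim Y=k$, so $P$ contains a linking $P_i$.

*A taut trajectory.* Choose $x_i\in X\cap E_i$. Divide the layers before the last one into consecutive groups of $k+1$, ignoring any remainder. We prescribe the intersection of a circuit with $X$ as follows.

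- If some $x_i$ in a group lies outside its linking, require it to be in the circuit.
- Otherwise, one of the $k+1$ functionals $\phi_{x_i}$ of the group is a linear combination of the others. Require this element to be in the circuit and the other $k$ not to be.
- Finally, require $x_s$ to be in the circuit.

Such a circuit $C$ exists by the choice of $X$. Its dependency gives a trajectory that leaves a layer in every group. In the second case this holds because the state would otherwise be constant throughout the group, contradicting the linear relation.

After the last layer is skipped, the trajectory is taut, since $C\setminus\{x_s\}$ is independent in $M$. For $s$ large enough, Lemma 13 yields a chain of length $t$ as a minor of $M$. ∎

## 4 The Boundary Between Easy and Hard Classes

### 4.1 Systems with Few Circuits

We now use dynamic programming over a branch-decomposition of the row matroid $M$ of (2). A point $y$ induces the functional $v\mapsto v^\top y$ on $W_S$, which we call its *trace* at $S$. There are infinitely many traces, but the circuits divide them into few classes.

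For $z\in\mathbb Q^S$, let

$$d(z):=\sum_{e\in S}z_ed_e,\qquad h(z):=\sum_{z_e>0}z_eu_e+\sum_{z_e<0}z_e\ell_e .$$

The vectors with $d(z)\in W_S$ form the dependency space of $M/(E\setminus S)$. For each circuit of this matroid, take a dependency with that support, together with its negative. For each of these vectors $z$ with $d(z)\ne0$ and $h(z)<\infty$, form the hyperplane

$$\{\sigma\in W_S^*\mid\sigma(d(z))=h(z)\}.$$

Let $\mathcal H_S$ be the resulting arrangement. Its *faces* are its relatively open cells of all dimensions.

**Lemma 14.** *Let $F$ be a set of finite bounds of rows in $S$. Whether $F$ has a solution with trace $\sigma$ depends only on the face of $\mathcal H_S$ that contains $\sigma$.*

*Proof.* We apply Farkas' lemma. Since $\ell\le u$, a certificate need not use both bounds of a row. So there is no solution if and only if some $z\in\mathbb Q^S$ satisfies

$$d(z)\in W_S\qquad\text{and}\qquad\sigma(d(z))>h(z),$$

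where $h(z)$ uses only bounds in $F$.

Decompose $z$ into a sum of support-minimal dependencies of $M/(E\setminus S)$ whose signs conform to those of $z$. Both sides of the inequality are additive over this sum, so one summand is already a certificate. For each such summand, the validity of the inequality is constant on every face. ∎

Algorithm 1 stores a set $\mathcal C(S,\sigma)$ of dropped bounds for each tree node $S$ and each face of $\mathcal H_S$. Here $\sigma$ stands for the face that contains its restriction to $W_S$.

**Algorithm 1** MinIISC on a branch-decomposition

**Input:** A system (2) with costs, and a branch-decomposition of its row matroid.
**Output:** An IIS cover of minimum cost.

1. Process the tree nodes $S$ from the leaves to the root. For each, list the faces of $\mathcal H_S$ and perform Step 2 or Step 3.
2. If $S=\{e\}$, find for each face a cheapest set of bounds of $e$ whose removal leaves a solution with trace in that face.
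3. If $S$ has children $S_1,S_2$, pull back $\mathcal H_S$, $\mathcal H_{S_1}$, and $\mathcal H_{S_2}$ to $(W_{S_1}+W_{S_2})^*$. For a point $\sigma$ of each face of their union, offer $\mathcal C(S_1,\sigma)\cup\mathcal C(S_2,\sigma)$ as a candidate for $\mathcal C(S,\sigma)$. Keep a cheapest candidate for each face of $\mathcal H_S$.
4. Return $\mathcal C(E,0)$.

**Theorem 15.** *For row matroids of bounded branch-width, MinIISC with nonnegative costs can be solved in time polynomial in the input size and the number of circuits.*

*Proof.* First, $W_S\subseteq W_{S_1}+W_{S_2}$, so Step 3 is well defined. Indeed, write $v\in W_S$ as $v_1+v_2$ with $v_i\in\langle S_i\rangle$. Then $v_1=v-v_2\in\langle E\setminus S_1\rangle$, and symmetrically for $v_2$.

We claim that $\mathcal C(S,\sigma)$ is a cheapest set whose removal lets the bounds in $S$ be satisfied with trace $\sigma$. For leaves this is Lemma 14.

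Consider a candidate in Step 3. By induction there are solutions for $S_1$ and $S_2$ whose traces are restrictions of $\sigma$. As functionals, they agree on $\langle S_1\rangle\cap\langle S_2\rangle\subseteq W_{S_1}\cap W_{S_2}$. They therefore combine into a solution for $S$ with trace $\sigma|_{W_S}$. By Lemma 14, the candidate is valid on the entire face.

Conversely, take a cheapest set for a face of $\mathcal H_S$ and a corresponding solution $y$. The functional induced by $y$ on $W_{S_1}+W_{S_2}$ lies in a face considered in Step 3. By induction, the candidate of that face is no more expensive. This proves the claim, and the output is optimal because $W_E=0$.

For fixed $\omega$, a branch-decomposition of width at most $\omega$ can be found in polynomial time [16]. The circuits of a represented matroid can be listed in time polynomial in the input size and their number [15].

Let $M$ have $\nu$ circuits. Every circuit of $M/(E\setminus S)$ has the form $C\cap S$ for a circuit $C$ of $M$. Hence each arrangement in Step 3 has at most $6\nu$ hyperplanes in dimension at most $2\omega$, and so $(\nu+2)^{O(\omega)}$ faces. These can be listed by inserting the hyperplanes one at a time and using linear programming. All hyperplanes are computed directly from the input and have polynomial encoding length. ∎

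### 4.2 The Dichotomy

It remains to bound the branch-width. This is the only place where admissibility is used.

**Lemma 16.** *An admissible class that omits $N^1_t$, $N^2_t$, and $N^3_t$ for some $t\ge 3$ has bounded branch-width.*

*Proof.* Under (A1) there is nothing to show. Under (A2), apply Theorem 2: $N^1_t$ is the cycle matroid of a planar graph and hence a minor of that of a large grid.

Under (A3), view the representing vectors as edges or loops of a multigraph whose nodes are the coordinates. The space $W_S$ lies in the span of the coordinates used by both $S$ and its complement. So the branch-width is bounded in terms of the treewidth of this graph.

If the branch-width is unbounded, the graphs contain every planar graph as a minor [18]. Deleting edges and contracting trees preserves the form of the representation. Thus the class, or the class of its duals, contains a matroid represented in this way on each loopless planar multigraph. In either case we construct members with $6s$ elements, bounded branch-width, and at least $2^{s-1}$ circuits. For large $s$, this contradicts Theorem 8.

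In the first case, join two nodes by three paths of length $s$ and double all edges. A pattern in $\{0,1\}^s$ selects one edge from each pair, in the same way on all three paths. The $3s$ selected vectors use $3s-1$ coordinates and so contain a circuit. This circuit has no node of degree one. It therefore contains a whole path, which determines the pattern.

In the dual case, join each two of three hubs by a bundle of $s^2$ paths of length two. Each path between hubs $i$ and $j$ has a ratio $\gamma\ne0$ with the following property: if $y$ is orthogonal to one of its edges, then it is orthogonal to the other exactly when $y_i=\gamma y_j$. In each bundle, keep $s$ paths whose ratios are all equal or all distinct.

A pattern in $\{0,1\}^s$ selects one edge from each path, in the same way in all bundles. The matroid has rank at least $3s+2$. So the selected edges lie in a matroid hyperplane, consisting of the edges orthogonal to some $y$. Some bundle is not contained in this hyperplane, and at most one of its paths can then have both edges in it. Hence each hyperplane arises from at most two patterns. The complements of these hyperplanes are circuits of the dual. ∎

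**Theorem 17.** *For an admissible class $\mathcal M$, exactly one of the following holds.*

a. *$\mathcal M$ omits $N^1_t$, $N^2_t$, and $N^3_t$ for some $t\ge3$. Its members have polynomially many circuits. MinIISC with nonnegative costs is polynomially solvable for systems (2) with row matroid in $\mathcal M$.*

b. *For some $i$, $\mathcal M$ contains $N^i_t$ for all $t\ge3$. For infinitely many $m$, it has a member with $m$ elements and at least $2^{m/4}$ circuits. MinIISC is NP-hard for systems with row matroid in $\mathcal M$, even for equations with unit costs.*

*Proof.* By Lemma 4a, exactly one of the two conditions on chains holds. In the first case, apply Lemma 16, Theorem 8, and Theorem 15. In the second, apply Lemma 4 together with Theorem 5 or Proposition 7. ∎

For flow networks, the third family disappears, and no assumption beyond minor-closedness is needed.

**Theorem 18.** *Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ omits some $K_{2,t}$ and some crossed ladder, then its graphs have polynomially many bonds, and MIAC with nonnegative costs is polynomially solvable on $\mathcal G$. Otherwise the number of bonds is not polynomially bounded, and MIAC is NP-hard on $\mathcal G$.*

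*Proof.* The second statement follows from Lemma 4 and Theorem 5.

For the first, choose $t\ge3$ with $K_{2,t},L_t\notin\mathcal G$. Let $\mathcal M$ consist of the bond matroids of all multigraphs whose simplification lies in $\mathcal G$. This class is minor-closed and omits $U_{2,4}$. It therefore satisfies (A2) and omits $N^3_t$.

By Whitney's 2-isomorphism theorem [17, Sect. 5.3], a graph with the same matroid as $K_{2,t}$ or $L_t$ arises from it by twists at two-node cuts, up to isolated nodes. In both graphs, every such cut consists of two nodes with the same neighbors, so a twist gives an isomorphic graph. Hence $\mathcal M$ also omits $N^1_t$ and $N^2_t$, and Theorem 17a applies. ∎

**Corollary 19.** *MIAC is polynomially solvable on graphs without a $K_{2,4}$ minor, in particular on outerplanar graphs. It is NP-hard on graphs without a $K_{2,5}$ minor.*

*Proof.* The first statement holds because $L_2=K_{2,4}$. For the second, adding the edges $v_0v'_0$ and $v_tv'_t$ turns $L_t$ into a type-I graph in the sense of Ding, and these have no $K_{2,5}$ minor [7, Sect. 6]. ∎

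Since Theorem 8 holds over every field, Theorem 2 and Lemma 4 also give a purely combinatorial consequence.

**Corollary 20.** *A minor-closed class of matroids representable over a fixed finite field has polynomially many circuits if and only if it omits a chain of each type. Otherwise, for infinitely many $m$, it has a member with $m$ elements and at least $2^{m/4}$ circuits.*

## 5 Outlook

On admissible classes, and unless P = NP, minimum IIS covers can be computed efficiently exactly when the number of circuits is polynomially bounded. For networks, the decisive quantity is therefore the number of bonds rather than the number of paths or the treewidth.

We have not classified all minor-closed classes of rational matroids. At least one more family would be needed, since the matroids $U_{t,2t}$ have exponentially many circuits but no long chain as a minor. The missing structural step is a version of Lemma 16 that assumes an excluded uniform matroid instead of admissibility.

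Our reductions use large numbers, so the boundary for unary data is a separate question. The node covers and mixed covers of [13] also call for their own classification by graph classes. Finally, the exponent in Theorem 8 comes from repeated Ramsey arguments, and a good bound in terms of the chain length would give a much better running time guarantee for Algorithm 1.
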